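\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ec}{\mathsf{E}}
\newcommand{\Pc}{\mathsf{P}}
\newcommand{\ppi}{{\bm\pi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Yb}{\overline{Y}}

\title{\bf An Elementary Proof of the Regret Bound for Dynamic Policy Learning with Spatio-temporal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a treatment policy from one time series of interacting units requires error bounds that hold uniformly over policies despite arbitrary dependence on the past. Zhou, Imai, Lyall and Papadogeorgou (2026) show that maximizing a stabilized weighting estimator gives regret of order $1/\sqrt T$. Their argument relies on sequential symmetrization and on a contraction theorem from the theory of sequential majorizing measures. We give a short, self-contained proof that uses neither. It covers both the finite-sample bound with known propensity scores, including its universal constant, and the rate with estimated propensity scores. The main step is one exponential moment inequality, which follows from a mistake-counting argument and the inequalities of Jensen and H\"older. The proof allows an arbitrary mixing parameter in the estimator, and it improves the dependence on the number of units for longer policies and higher-order interactions.
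\end{abstract}

\section{Introduction}

Choosing a policy by maximizing an estimate of its value is a standard approach in statistics and econometrics. With independent observations, its regret decreases as the inverse square root of the sample size \citep[e.g.,][]{kitagawa,athey}. Related work treats multi-stage decisions \citep{murphy}, adaptively collected data \citep{zhan}, and interference within clusters \citep{zhang}.

\citet{zhou}, henceforth ZILP, obtain the same rate from a single time series with both spillover and carryover effects. We take this guarantee to be their main theorem. It is their Theorem~5, and its finite-sample form is their Theorem~A.4. The difficulty is that the estimator multiplies many treatment decisions together, whereas the complexity assumption concerns one decision at a time. ZILP pass between the two by sequential symmetrization \citep{rakhlin} and the contraction theorem of \citet{block}. The latter rests on majorizing measures, fractional covering numbers, and sequential fat-shattering dimensions. ZILP then invoke Freedman's inequality for the tail. To allow estimated propensity scores, they use the asymptotic normality of the maximum likelihood estimator and differentiate the value estimator, including its data-dependent mixing parameter.

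In this paper, we prove both forms of the theorem directly. After recalling the model (Section~\ref{sec:setting}) and the estimator (Section~\ref{sec:evaluation}), we state the results and explain the argument (Section~\ref{sec:learning}). One inequality, proved from first principles in Appendix~\ref{app:max}, replaces the symmetrization, contraction, and tail steps. It applies to an arbitrary function of the decisions, so products need no separate treatment. Normalization and mixing are handled by a deterministic bound, and the estimator is never differentiated (Appendix~\ref{app:regret}). Apart from textbook facts, the only result we quote is a moment inequality of \citet{vonbahr}, which is needed only for estimated propensity scores.

\paragraph{Related Literature}
Our proof uses ideas from online learning. The guessing rule in Appendix~\ref{app:max} is the Standard Optimal Algorithm of \citet{littlestone}, and indexing predictors by the times at which they are corrected is due to \citet{bendavid}. The closest earlier work is that of \citet{alon}. They removed the logarithmic factor from the optimal online regret by updating this algorithm only at random times and chaining over the update rates, and we borrow both ideas. \citet{ashkezari} recently treated multiclass problems using geometric weights on sets of corrections, of the same form as ours.

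These two papers, like \citet{block}, first construct fractional covers, which are distributions that give enough mass to the predictors near each target. They then prove a chaining theorem for such covers. We dispense with this intermediate construction. We compute only the \emph{expected} number of mistakes of a randomly updated predictor and then apply Jensen's inequality. No chain has to be selected, and no tail bounds are combined across scales. Averaging of this kind is familiar from PAC-Bayesian analysis \citep{audibert,seldin}. Here it gives a variance-sensitive bound that applies directly to the martingales of interest.

The additive weights and their moment calculations come from \citet{cortez}, \citet{zhang}, and ZILP. Our treatment of the propensity model follows the classical argument of \citet{cramer}, with a stopping device of \citet{lenglart}.

\section{The Problem Formulation}\label{sec:setting}

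\subsection{Data Structure}

There are $n$ units and $T$ periods, and $W_t\in\{0,1\}^n$ is the treatment vector in period $t$. Potential outcomes and covariates may depend on the whole treatment path of all units. As in ZILP, they are held fixed, so only the treatments are random.

The history $H_t$ records treatments and outcomes through period $t$ and covariates through period $t+1$. It is a function of $(W_1,\dots,W_t)$ and therefore takes finitely many values. We write $H_t^w$ for the history that would follow $H_{t-1}$ if $W_t=w$, and $\Yb_t$ for the average outcome over units in period $t$. Let $\E_t$ denote expectation given $H_t$, with $\E_t=\E$ for $t\le0$. The notation $x\lesssim y$ means that $x$ is at most a universal constant times $y$.

\subsection{Policy Value and Regret}

Let $\Pi$ be a class of maps from histories to $\{0,1\}^n$. A dynamic policy $\ppi=(\pi_1,\dots,\pi_M)\in\Pi^M$, evaluated at time $t\ge M$, uses $\pi_m$ in period $t-m+1$. Its outcome is defined backward in time by
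\begin{equation}\label{eq:F}
F^{\ppi}_{t,0}(H_t)=\Yb_t,\qquad
F^{\ppi}_{t,m}(H_{t-m})=F^{\ppi}_{t,m-1}(H^w_{t-m+1})\Big|_{w=\pi_m(H_{t-m})}.
\end{equation}
With $T'=T-M+1$, the value and the regret of $\ppi$ are
\[
V^{\ppi}=\frac1{T'}\sum_{t=M}^TF^{\ppi}_{t,M}(H_{t-M}),\qquad
R(\ppi)=\max_{\ppi'\in\Pi^M}V^{\ppi'}-V^{\ppi}.
\]

\section{Policy Evaluation}\label{sec:evaluation}

\subsection{Assumptions}

Fix interaction orders $\beta_1,\dots,\beta_M\in\{1,\dots,n\}$. The following conditions are implied by Assumptions~1, 2, 4, and A.1(a) of ZILP.

\begin{assumption}[Unconfounded and factored assignment]\label{as:assign}
Given $H_{t-1}$ and the potential outcomes and covariates, $W_t$ has distribution $e_t(w)=\prod_ie_{ti}(w_i)$. The factors are functions of $H_{t-1}$ with values in $(\eta,1-\eta)$ for some $\eta>0$.
\end{assumption}

\begin{assumption}[Bounded and sequentially additive outcomes]\label{as:outcome}
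All potential outcomes are at most $\delta_Y$ in absolute value. For every $\ppi$, $t\ge M$, $m\le M$, and $H_{t-m}$, the map $w\mapsto F^{\ppi}_{t,m-1}(H^w_{t-m+1})$ is a polynomial of degree at most $\beta_m$.
\end{assumption}

\subsection{The mixing estimator}

For a vector of decisions $a\in\{0,1\}^n$, set
\[
\chi_{ti}(a)=\frac{\mathbf 1(W_{ti}=a_i)}{e_{ti}(W_{ti})}-1,\qquad
\omega_t^{(\beta)}(a)=\sum_{\substack{J\subseteq\{1,\dots,n\}\\|J|\le\beta}}\ \prod_{i\in J}\chi_{ti}(a).
\]
The additive inverse probability weight of a dynamic policy is
\begin{equation}\label{eq:rho}
\rho_t(\ppi)=\prod_{m=1}^M\omega^{(\beta_m)}_{t-m+1}\big(\pi_m(H_{t-m})\big).
\end{equation}
Let $\widetilde V(\ppi)$, $\bar\rho(\ppi)$, and $\Yb$ be the averages of $\rho_t(\ppi)\Yb_t$, $\rho_t(\ppi)$, and $\Yb_t$ over $M\le t\le T$, the periods in which the weight is defined. The estimator of ZILP is
\begin{equation}\label{eq:Vhat}
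\hat V(\ppi)=\hat\lambda\,\frac{\widetilde V(\ppi)}{\bar\rho(\ppi)}
+(1-\hat\lambda)\Big\{\widetilde V(\ppi)+\big(1-\bar\rho(\ppi)\big)\Yb\Big\}.
\end{equation}
They choose $\hat\lambda\in[0,1]$ to reduce the variance. We allow any $\hat\lambda\in[0,1]$, depending in any way on the data and on $\ppi$. When $\bar\rho(\ppi)=0$, the estimator may be given any value.

\section{Policy learning}\label{sec:learning}

\subsection{Regret analysis}

Let $\cG$ be the class of all coordinate functions of the rules in $\Pi$. A \emph{tree} of depth $N$ assigns a history $z_t=z_t(\sigma_1,\dots,\sigma_{t-1})$ to each $t\le N$ and each sequence of signs. The next condition is Assumption~A.4 of ZILP.

\begin{assumption}[Sequential Rademacher complexity]\label{as:class}
There is $d<\infty$ such that, for every $N\ge1$ and every tree of depth $N$,
\[
\E\sup_{f\in\cG}\frac1N\sum_{t=1}^N\sigma_tf(z_t)\lesssim\sqrt{\frac dN},
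\]
where the $\sigma_t$ are independent uniform signs.
\end{assumption}

Define
\[
\kappa=\frac1\eta-1>1,\qquad C_\beta=\sum_{k=0}^\beta\binom nk\kappa^k,\qquad C=\prod_{m=1}^MC_{\beta_m}.
\]

\begin{theorem}[Regret with known propensity scores; ZILP, Theorem A.4]\label{thm:known}
Suppose that Assumptions~\ref{as:assign}--\ref{as:class} hold, and let $\hat\ppi$ maximize $\hat V$ over $\Pi^M$. For every $T\ge M$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\hat\ppi)\lesssim\delta_YC\sqrt{\frac{1+d+\log(1/\delta)}T}.
\]
\end{theorem}

When the propensity score is unknown, one fits a parametric model $e_t(w;\theta)$ by maximum likelihood and uses its fitted unit-level marginals in \eqref{eq:rho}. The regularity conditions that we take from ZILP are listed as Assumption~\ref{as:ps} in Appendix~\ref{app:est}.

\begin{theorem}[Regret with estimated propensity scores; ZILP, Theorem 5]\label{thm:est}
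Suppose that Assumptions~\ref{as:assign}--\ref{as:class} and~\ref{as:ps} hold, and let $\hat\ppi_{\hat\theta}$ maximize \eqref{eq:Vhat} computed with the estimated propensity scores. Then $R(\hat\ppi_{\hat\theta})=O_p(T^{-1/2})$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:regret}. The idea is as follows. Given $H_{t-M}$, a policy affects period $t$ only through a finite table, which lists its decisions on every possible continuation of the history. Assumption~\ref{as:class} supplies a way of guessing these tables that needs at most $D\lesssim nMd$ corrections in total. If each wrong guess is corrected only with probability $p$, the expected number of wrong guesses is at most $D/p$, and any given set of $j$ corrections has probability at most $p^j$. These two facts, used at $p=1,\frac14,\frac1{16},\dots$, bound the estimation error of all policies at once.

\begin{remark}[A sharper bound]\label{rem:sharp}
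Under the assumptions of Theorem~\ref{thm:known}, the same proof gives, with probability at least $1-\delta$,
\[
R(\hat\ppi)\lesssim\delta_Y\sqrt{\frac{MC\{1+nMd(nM+\log C)+\log(1/\delta)\}}T}.
\]
With the other parameters fixed and $B=\sum_m\beta_m$, this is of order $n^{1+B/2}$ in place of $n^B$. It is an improvement whenever $B\ge3$.
\end{remark}

\subsection{Relation to the limit theorems}

We neither use nor reprove the asymptotic normality results of ZILP. The variance in their Theorem~1 omits the covariances between overlapping windows, which matter when $M\ge2$.

For example, take $n=1$, $M=2$, independent fair treatments, outcomes $(-1)^t$ regardless of treatment, and the policy that always treats. The hypotheses of that theorem hold, and $\rho_t=4W_{t-1}W_t$ has variance $3$ and lag-one covariance $1$. With mixing parameter $0$ and even $T'$,
\[
T'\,\E(\hat V-V^{\ppi})^2=\frac1{T'}\,\E\Big(\sum_{t=2}^T(-1)^t(\rho_t-1)\Big)^2=1+\frac2{T'}.
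\]
By Fatou's lemma, this rules out the stated limit $N(0,3)$. The regret bounds are unaffected, because our proof treats the $M$ residue classes of time separately.

\section{Conclusion}

The $1/\sqrt T$ regret bound under spatio-temporal interference follows from the moments of the additive weights and one elementary maximal inequality. Its scope is that of the original theorem: deterministic policies that satisfy Assumption~\ref{as:class}. The proof shows that this assumption forces a finite Littlestone dimension, which excludes unrestricted thresholds on a continuous covariate. It would be useful to cover such rules under conditions on the covariate process, and to determine the optimal dependence on $n$ and $M$.

\newpage
\appendix
\setcounter{equation}{0}
\setcounter{assumption}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theassumption}{A.\arabic{assumption}}
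\def\theHequation{A.\arabic{equation}}
\def\theHassumption{A.\arabic{assumption}}

\begin{center}
{\scshape\Large Supplementary Appendix}
\end{center}

\section{A maximal inequality}\label{app:max}

Consider a filtration $\cF_0\subseteq\dots\subseteq\cF_N$ on a finite probability space. Fix indices $j_1,\dots,j_s\in\{1,\dots,q\}$. In each round $t\le N$, let $z_{t1},\dots,z_{ts}$ be $\cF_{t-1}$-measurable points in the domain of $\cG$. The \emph{table} of $g=(g_1,\dots,g_q)\in\cG^q$ in round $t$ is
\[
a_t(g)=\big(g_{j_l}(z_{tl})\big)_{l\le s}\in\{0,1\}^s.
\]

\begin{lemma}\label{lem:max}
Suppose that Assumption~\ref{as:class} holds, and let $0<v\le1$. For each $a\in\{0,1\}^s$, let $\xi_t(a)$ be $\cF_t$-measurable with
\[
|\xi_t(a)|\le\tfrac12,\qquad\E[\xi_t(a)\mid\cF_{t-1}]=0,\qquad\E[\xi_t(a)^2\mid\cF_{t-1}]\le v.
\]
Put $S(g)=\sum_t\xi_t(a_t(g))$. Then, for $0<\tau\le\frac12$,
\[
\log\E\exp\Big\{\tau\max_{g\in\cG^q}|S(g)|\Big\}\lesssim1+qd\log(2s/v)+\tau^2vN.
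\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Guessing the tables.}
Say that $\cA\subseteq\cG$ \emph{shatters} a tree if, for every sign sequence, some $f\in\cA$ has $f(z_t)=(1+\sigma_t)/2$ for all $t$. The Littlestone dimension $\dim\cA$ is the largest depth of a shattered tree, with $\dim\emptyset=-1$. On a shattered tree, the expectation in Assumption~\ref{as:class} is at least $1/2$. Hence $D:=q\dim\cG\lesssim qd$.

If $\cA\ne\emptyset$, the two classes $\{f\in\cA:f(z)=y\}$, $y=0,1$, cannot both have dimension $\dim\cA$, since their trees could then be joined under the root $z$. We can therefore fix a guess $\gamma(\cA,z)\in\{0,1\}$ such that
\[
\cA[z]:=\{f\in\cA:f(z)\ne\gamma(\cA,z)\}\quad\text{has smaller dimension than }\cA.
\]
Set $\gamma(\emptyset,z)=0$.

A \emph{script} $c$ is a set of at most $D$ pairs $(t,l)$ with distinct rounds $t$. To run it, start from $\cA_1=\dots=\cA_q=\cG$. In round $t$, output the table $a_t(c)=(\gamma(\cA_{j_l},z_{tl}))_{l\le s}$. Then, if $(t,l)\in c$, replace $\cA_{j_l}$ by $\cA_{j_l}[z_{tl}]$. For a fixed script, $a_t(c)$ is $\cF_{t-1}$-measurable, so $\xi_t(c):=\xi_t(a_t(c))$ is a martingale difference.

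\medskip\noindent
\textbf{Step 2: Correcting at random.}
Fix a sample point, a target $g$, and $p\in(0,1]$. Build a script while running it, tossing in each round an independent coin with probability $p$ of heads. If the coin shows heads and the output differs from $a_t(g)$, add the pair $(t,l)$, where $l$ is the first wrong entry. This keeps $g_{j_l}$ in $\cA_{j_l}$ and lowers $\dim\cA_{j_l}$, so at most $D$ pairs are added.

Write $\Pc$ and $\Ec$ for probability and expectation over the coins alone. The resulting script $\bm c$ satisfies
\begin{equation}\label{eq:coins}
\Pc(\bm c=c)\le p^{|c|},\qquad\Ec\,\#\{t:a_t(\bm c)\ne a_t(g)\}=\frac{\Ec|\bm c|}p\le\frac Dp.
\end{equation}
The first bound holds because producing $c$ requires heads in $|c|$ specified rounds. The equality holds because the output in each round is independent of that round's coin.

\medskip\noindent
\textbf{Step 3: A bound that does not depend on $g$.}
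Adjoin a null script $\circ$ with $|{\circ}|=0$ and $\xi_t(\circ)=0$. Define
\begin{gather*}
S(c)=\sum_t\xi_t(c),\qquad
\Gamma(c,c')=\sum_t\E\big[(\xi_t(c)-\xi_t(c'))^2\mid\cF_{t-1}\big],\\
Z_k=\sum_{c,c'}4^{-k(|c|+|c'|)}\exp\big\{2^{-k}|S(c)-S(c')|-4^{-k}\Gamma(c,c')\big\},
\end{gather*}
where the last sum includes the null script. Choose the integer $K\ge0$ with $\frac14<2^K\tau\le\frac12$, and put $\mu=4^{-K}vN\le16\tau^2vN$.

Again fix a sample point and $g$. Draw $\bm c_0,\dots,\bm c_K$ independently as in Step~2, using $p=4^{-k}$ for $\bm c_k$, and set $\bm c_{K+1}=\circ$. For non-null scripts, $\Gamma(c,c')$ is at most the number of rounds in which their tables differ. Thus \eqref{eq:coins} gives $\Ec\,\Gamma(\bm c_k,\bm c_{k+1})\le5\cdot4^kD$ for $k<K$. Also $\Gamma(\bm c_K,\circ)\le vN=4^K\mu$. Since $\Pc(\bm c_k=c,\bm c_{k+1}=c')\le4^{-k(|c|+|c'|)}$, Jensen's inequality yields, for every $k\le K$,
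\[
2^{-k}\,\Ec|S(\bm c_k)-S(\bm c_{k+1})|
\le\log Z_k+4^{-k}\,\Ec\,\Gamma(\bm c_k,\bm c_{k+1})
\le\log Z_k+5D+\mu.
\]
The script $\bm c_0$ is wrong in at most $D$ rounds, so $|S(g)-S(\bm c_0)|\le D$. Telescoping down to $S(\circ)=0$ gives
\begin{equation}\label{eq:pathwise}
|S(g)|\le D+\sum_{k=0}^K2^k(\log Z_k+5D+\mu).
\end{equation}
This holds at every sample point, and the right side does not involve $g$.

\medskip\noindent
\textbf{Step 4: Taking expectations.}
Because $e^x\le1+x+x^2$ for $|x|\le1$, conditioning round by round shows that $\exp\{\pm2^{-k}(S(c)-S(c'))-4^{-k}\Gamma(c,c')\}$ has mean at most one for either sign. Moreover, $4^{-k}sN=(4^{K-k}s/v)\mu$ and $4^{K-k}s/v\ge1$, so
\[
\sum_{c\ne\circ}4^{-k|c|}\le\sum_{j=0}^D\frac{(4^{-k}sN)^j}{j!}\le(4^{K-k}s/v)^De^\mu.
\]
Including the null script at most doubles this bound. Hence $\E Z_k\le8(4^{K-k}s/v)^{2D}e^{2\mu}$.

The numbers $\alpha_k=2^k\tau\le2^{k-K-1}$ satisfy $\sum_k\alpha_k\le1$ and $\sum_k\alpha_k(K-k)\le1$. H\"older's inequality gives $\E\prod_kZ_k^{\alpha_k}\le\prod_k(\E Z_k)^{\alpha_k}$, and so \eqref{eq:pathwise} implies
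\[
\log\E e^{\tau\max_g|S(g)|}\le6D+\mu+\sum_k\alpha_k\log\E Z_k
\le\log8+6D+2D\log(4s/v)+3\mu.\qedhere
\]
\end{proof}

\section{Proofs for the regret bounds}\label{app:regret}

We rescale the outcomes so that $\delta_Y=1$. In particular, $|V^{\ppi}|\le1$, $|\Yb|\le1$, and $R\le2$.

\subsection{Weights and normalization}

\begin{lemma}\label{lem:weights}
Under Assumption~\ref{as:assign}, the weight \eqref{eq:rho} satisfies $|\rho_t|\le C$, $\E_{t-M}\rho_t^2\le C$, and $\E_{t-M}\rho_t=1$ for arbitrary rules $\pi_1,\dots,\pi_M$, whether or not they belong to $\Pi$. If Assumption~\ref{as:outcome} also holds and $\ppi\in\Pi^M$, then $\E_{t-M}[\rho_t(\ppi)\Yb_t]=F^{\ppi}_{t,M}(H_{t-M})$.
\end{lemma}

\begin{proof}
Condition on $H_{t-1}$ and fix $a$. The variables $\chi_{ti}(a)$ are independent and centered, with $|\chi_{ti}|\le\kappa$ and variance $1/e_{ti}(a_i)-1\le\kappa$. Their products over distinct sets $J$ are orthogonal. Hence $|\omega_t^{(\beta)}|\le C_\beta$ and $\E_{t-1}(\omega_t^{(\beta)})^2\le C_\beta$.

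If $|J|>\beta$, then $\prod_{i\in J}\chi_{ti}$ is orthogonal to every monomial in $W_t$ of degree at most $\beta$, because some $i\in J$ does not occur in the monomial. Since $\omega_t^{(n)}(a)=\mathbf 1(W_t=a)/e_t(a)$, every polynomial $f$ of degree at most $\beta$ satisfies
\[
\E_{t-1}[\omega_t^{(\beta)}(a)f(W_t)]=\E_{t-1}[\omega_t^{(n)}(a)f(W_t)]=f(a).
\]
Apply these facts successively in periods $t,t-1,\dots,t-M+1$, using \eqref{eq:F} for the last claim.
\end{proof}

\begin{lemma}\label{lem:normal}
For arbitrary real weights in \eqref{eq:Vhat}, every maximizer $\hat\ppi$ of $\hat V$ satisfies $R(\hat\ppi)\le8\varepsilon$, where
\[
\varepsilon=\sup_{\ppi\in\Pi^M}\max\big\{|\widetilde V(\ppi)-V^{\ppi}|,\ |\bar\rho(\ppi)-1|\big\}.
\]
\end{lemma}

\begin{proof}
If $\varepsilon>\frac12$, use $R\le2$. Otherwise, for every $\ppi$,
\[
\Big|\frac{\widetilde V}{\bar\rho}-V^{\ppi}\Big|
=\frac{|\widetilde V-V^{\ppi}+(1-\bar\rho)V^{\ppi}|}{\bar\rho}\le4\varepsilon,
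\qquad
|\widetilde V+(1-\bar\rho)\Yb-V^{\ppi}|\le2\varepsilon.
\]
Any convex combination of the two estimators is therefore within $4\varepsilon$ of $V^{\ppi}$, and maximizing it loses at most $8\varepsilon$.
\end{proof}

\subsection{Regret bound with known propensity scores}

\begin{proof}[Proof of Theorem~\ref{thm:known} and Remark~\ref{rem:sharp}]
Let either $U_t=\Yb_t$ for all $t$ or $U_t=1$ for all $t$, and put
\[
X=\max_{\ppi\in\Pi^M}\Big|\sum_{t=M}^T\big(\rho_t(\ppi)U_t-\E_{t-M}[\rho_t(\ppi)U_t]\big)\Big|.
\]
By Lemma~\ref{lem:weights}, $T'\varepsilon$ is the larger of the two versions of $X$.

\medskip\noindent
\textbf{Step 1: An exponential moment.}
Split $\{M,\dots,T\}$ into residue classes modulo $M$. Each class has at most $T/M$ periods. We regard these as rounds, with the filtration generated by their histories.

Given $H_{t-M}$, the history $H_{t-m}$ has $2^{n(M-m)}$ possible values. Let the table of $\ppi$ list the decision of $\pi_m$ for every $m$, every unit, and every such value. This is a table in the sense of Appendix~\ref{app:max}, with $q=nM$ and $s\le4^{nM}$. Any $a\in\{0,1\}^s$ defines a weight $\rho_t(a)$ by reading the decisions in \eqref{eq:rho} from $a$. By Lemma~\ref{lem:weights},
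\[
\xi_t(a)=\frac{\rho_t(a)U_t-\E_{t-M}[\rho_t(a)U_t]}{4C}
\]
satisfies the hypotheses of Lemma~\ref{lem:max} with $v=1/C$. Apply that lemma to each class. Since $X/M$ is at most the average of the $M$ classwise maxima, convexity of the exponential gives
\begin{equation}\label{eq:mgf}
\log\E\exp\Big\{\frac{\tau X}{4b}\Big\}\lesssim A+\frac{\tau^2T}b\qquad(0<\tau\le\tfrac12),
\end{equation}
with $b=MC$ and $A=1+nMd(nM+\log C)$.

\medskip\noindent
\textbf{Step 2: From the moment to regret.}
Take $\tau=\sqrt{b\{A+\log(2/\delta)\}/T}$. If $\tau>\frac12$, then $R\le2\le4\tau$. Otherwise $T\ge4b\ge4M$, so $T'\ge T/2$. By \eqref{eq:mgf} and Markov's inequality, each version of $X$ satisfies $X\lesssim\tau T$ with probability at least $1-\delta/2$. Thus $\varepsilon\lesssim\tau$ with probability at least $1-\delta$, and Lemma~\ref{lem:normal} gives $R(\hat\ppi)\lesssim\tau$. This proves Remark~\ref{rem:sharp}.

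\medskip\noindent
\textbf{Step 3: The universal constant.}
Theorem~\ref{thm:known} follows from Step~2 once \eqref{eq:mgf} holds with $M\le b\le C^2$, $A\ge1$, and $bA\lesssim C^2(1+d)$.

Suppose first that $M\ge2$ or $\beta_1\ge2$. We have $C_\beta\ge n+1$ always, and $C_\beta\ge n^2/2$ when $\beta\ge2$. Hence $C\ge n^22^{M-2}\gtrsim n^2M^4$. It follows that $nM^2\lesssim\sqrt C$ and $nM+\log C\lesssim\sqrt C$. As $M\le2^M\le C$, the pair $(b,A)$ of Step~1 has the required properties.

If $M=\beta_1=1$, then $C=1+n\kappa$, and $\rho_t/C$ is a fixed convex combination of $1,\chi_{t1}/\kappa,\dots,\chi_{tn}/\kappa$. Each of these is bounded by one and depends on at most one decision. Multiply each by $U_t/4$, center it, and apply Lemma~\ref{lem:max} with $q=s=v=1$ and with $\tau/C$ in place of $\tau$. Convexity gives \eqref{eq:mgf} with $b=C^2$ and $A=1+d$.
\end{proof}

\subsection{Regret bound with estimated propensity scores}\label{app:est}

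Write $\ell_t(w;\theta)=\log e_t(w;\theta)$, which also depends on $H_{t-1}$. Let $\psi_t(w)$ and $P_t(w)$ be its gradient and Hessian at the true parameter $\theta^*$. We omit the argument $w$ when it equals $W_t$, and set
\[
I_t=\E_{t-M}[\psi_t\psi_t^\top],\qquad Q_t(w)=P_t(w)-\E_{t-M}P_t.
\]

\begin{assumption}[Regularity of the propensity model]\label{as:ps}
The finite-dimensional model is correct at an interior point $\theta^*$, and the $\ell_t$ are three times continuously differentiable in a neighborhood of $\theta^*$. Moreover:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $T^{-1}\sum_{t\le T}I_t$ converges in probability to a positive definite matrix $\Sigma$.
\item For each entry $(j,k)$, there is $r\in(0,2]$ with $\sum_{t\ge1}t^{-r}\E_{t-M}|Q_{t,jk}|^r<\infty$ almost surely.
\item In that neighborhood, the third derivatives of $\ell_t(w;\cdot)$ are dominated by a function $B_t(w)$ of $w$ and $H_{t-1}$ that is integrable, in the sense that $T^{-1}\sum_{t\le T}\E B_t$ is bounded.
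\item $\hat\theta$ is the unique root of $\sum_{t=M}^T\nabla\ell_t(W_t;\theta)$.
\end{enumerate}
\end{assumption}

These conditions come from parts 1(b), 2, 3, and 4 of Assumption~A.2 in ZILP. Their part~2 asks that the partial sums in (b) tend to zero, which is stronger. Their part~3 calls the envelope integrable without reference to $t$, and (c) makes the meaning explicit. Some uniformity in $t$ must be intended, since for a single $t$ the envelope takes finitely many values and integrability is automatic.

\begin{lemma}\label{lem:ps}
Let $u_t=\max_w|\ell_t(w;\hat\theta)-\ell_t(w;\theta^*)|$. Under Assumptions~\ref{as:assign} and~\ref{as:ps}, $\sum_{t\le T}u_t^2=O_p(1)$.
\end{lemma}

\begin{proof}
We first record a standard fact. Let $\zeta_t$ be a function of $H_t$, let $0<r\le2$, and suppose that $\sum_{t\le T}\E_{t-M}|\zeta_t|^r=O_p(x_T^r)$. Then
\begin{equation}\label{eq:stop}
\sum_{t\le T}|\zeta_t|^r=O_p(x_T^r),\qquad\text{and}\qquad
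\sum_{t\le T}\zeta_t=O_p(x_T)\ \text{ if all }\E_{t-M}\zeta_t=0.
\end{equation}
The same holds with $o_p$ throughout. To see this, restrict to one residue class modulo $M$ and stop just before the sum of the conditional moments exceeds a level $y$. The stopped sequence has $\E\sum|\zeta_t|^r\le y$. In the centered case it also has $\E|\sum\zeta_t|^r\le2y$, because martingale differences satisfy $\E|\sum\zeta_t|^r\le2\sum\E|\zeta_t|^r$. This is the inequality of \citet{vonbahr} for $1\le r\le2$, and it follows from subadditivity for $r<1$. Markov's inequality, with $y$ a multiple of $x_T^r$, gives \eqref{eq:stop}.

Differentiating $\sum_we_t(w;\theta)=1$ twice gives $\E_{t-M}\psi_t=0$ and $\E_{t-M}P_t=-I_t$. For bounded $h$ and large $T$, Taylor's theorem therefore reads
\begin{equation}\label{eq:taylor}
\ell_t\Big(w;\theta^*+\frac h{\sqrt T}\Big)-\ell_t(w;\theta^*)
=\frac{h^\top\psi_t(w)}{\sqrt T}+\frac{h^\top\{Q_t(w)-I_t\}h}{2T}
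+O\Big(\frac{\|h\|^3B_t(w)}{T^{3/2}}\Big).
\end{equation}
By (b) and Kronecker's lemma, $\sum_{t\le T}\E_{t-M}|Q_{t,jk}|^r=o(T^r)$ almost surely. Together with (a) and \eqref{eq:stop}, this gives $\sum Q_t=o_p(T)$ and $\sum\psi_t=O_p(\sqrt T)$.

Setting $w=W_t$ and summing \eqref{eq:taylor} over $M\le t\le T$ now gives $h^\top G_T-\frac12h^\top\Sigma h+o_p(1)$, uniformly on bounded sets, where $G_T=O_p(1)$. With limiting probability as close to one as desired, this is negative on a sufficiently large fixed sphere. The log-likelihood then has a local maximum inside that sphere, which is $\hat\theta$ by (d). Hence $\hat h=\sqrt T(\hat\theta-\theta^*)=O_p(1)$.

Every $w$ has conditional probability at least $\eta^n$. So any $f_t(w)\ge0$ determined by $H_{t-1}$ satisfies $\E_{t-M}\max_wf_t(w)\le\eta^{-n}\E_{t-M}f_t(W_t)$. By \eqref{eq:stop},
\begin{gather*}
\sum_{t\le T}\max_w\|\psi_t(w)\|^2=O_p(T),\qquad
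\sum_{t\le T}\max_w|Q_{t,jk}(w)|^r=O_p(T^r),\\
\sum_{t\le T}\max_wB_t(w)=O_p(T).
\end{gather*}
Also $\sum\|I_t\|\le\operatorname{tr}\sum I_t=O_p(T)$. Put $h=\hat h$ in \eqref{eq:taylor} and take the maximum absolute value of each term over $w$. Since $\|x\|_2\le\|x\|_r$ for $0<r\le2$, each term, viewed as a vector indexed by $t\le T$, has Euclidean norm $O_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $\hat\rho_t$ and $\hat\varepsilon$ denote $\rho_t$ and $\varepsilon$ computed with the estimated scores. Fix $x>0$ and work on the event $\sum_{t\le T}u_t^2\le x^2$.

Summing $e^{-u_t}e_t(w)\le e_t(w;\hat\theta)\le e^{u_t}e_t(w)$ over the $w$ with $w_i=W_{ti}$ shows that each fitted marginal is within a factor $e^{u_t}$ of the true one. Estimation therefore changes $\chi_{ti}$ by at most $\eta^{-1}(e^{u_t}-1)\le\eta^{-1}e^xu_t$. The weight \eqref{eq:rho} is a fixed polynomial in $nM$ of these variables, and so is Lipschitz on bounded sets. Thus
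\[
|\hat\rho_t(\ppi)-\rho_t(\ppi)|\le\Lambda(u_{t-M+1}+\dots+u_t)
\]
for a constant $\Lambda$ that does not depend on $t$, $T$, or $\ppi$. By the Cauchy--Schwarz inequality,
\[
\hat\varepsilon\le\varepsilon+\Lambda Mx\sqrt T/T'.
\]
By Lemma~\ref{lem:ps}, the event has limiting probability as close to one as desired when $x$ is large. Step~2 of the proof of Theorem~\ref{thm:known} gives $\varepsilon=O_p(T^{-1/2})$. Lemma~\ref{lem:normal}, applied to the estimated weights, now yields $R(\hat\ppi_{\hat\theta})\le8\hat\varepsilon=O_p(T^{-1/2})$.
\end{proof}

\end{document}
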